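# SHARP CONDITIONING BOUNDS AND RECOGNITION COMPLEXITY FOR GARCÍA AND REGULAR LINEAR TRANSFORMATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The García and regular classes of semidefinite linear complementarity theory are defined by the existence of a positive definite *covering matrix* $D$. We determine how ill-conditioned this matrix may have to be. For every large $n$ we construct a regular transformation of the $n\times n$ symmetric matrices, with integer coefficients bounded by a polynomial in $n$, all of whose covering matrices have condition number at least $2^{2^{cn^4}}$. Moreover, each covering matrix ceases to be one after a perturbation of the transformation of norm at most $2^{-2^{cn^4}}$. For such integer data, the order $n^4$ is optimal in both statements. The same construction shows that recognizing either class is $\exists\forall\mathbb R$-complete over the semidefinite cone and $\Sigma_2^p$-complete over the nonnegative orthant.

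**Key words:** Semidefinite complementarity, García transformations, regular transformations, condition number, computational complexity.

## 1. INTRODUCTION

Let $S^n$ be the space of real symmetric $n\times n$ matrices, and let $S^n_+$ and $S^n_{++}$ be its cones of positive semidefinite and positive definite matrices. For a linear map $L:S^n\to S^n$ and $Q\in S^n$, the *semidefinite linear complementarity problem* asks for $X$ such that
$$X\in S^n_+,\qquad Y=L(X)+Q\in S^n_+,\qquad \langle X,Y\rangle=0. \tag{SDLCP}$$
We write $\mathcal S(L,Q)$ for the set of solutions. The analogous problem in the space of diagonal matrices is the classical linear complementarity problem (LCP).

Borrowing a term from Lemke's method, we call $D\in S^n_{++}$ a *covering matrix* of $L$ if $\mathcal S(L,D)=\{0\}$, and then write $L\in\mathbf G(D)$. We write $L\in\mathbf R_0$ if $\mathcal S(L,0)=\{0\}$, and put $\mathbf R(D)=\mathbf G(D)\cap\mathbf R_0$. The *García* and *regular* classes are
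$$\mathbf G=\bigcup_{D\in S^n_{++}}\mathbf G(D),\qquad \mathbf R=\bigcup_{D\in S^n_{++}}\mathbf R(D).$$
Between them lies the class $\mathbf G^\#$ of those $L\in\mathbf G$ for which $L+L^\top$ maps $\mathcal S(L,0)$ into $S^n_+$. For the LCP, these classes go back to Karamardian [8], García [5], and Gowda and Pang [6]; see also [2]. López, López and Ramírez [9] introduced $\mathbf G$ and $\mathbf G^\#$ for the SDLCP. See [7] for earlier existence results and [10] for symmetric cones.

The method of [9] truncates the cone by $\langle D,X\rangle\le\sigma$, solves the resulting variational inequality, and lets $\sigma\to\infty$. If $L\in\mathbf R(D)$, the truncated solutions stay bounded, which proves solvability [9, Proposition 4.1]. If $D$ is not a covering matrix, they can escape along a ray, already for $Q=0$. The class $\mathbf R(D)$ is also open [9, Corollary 5.13].

For copositive and semimonotone transformations one may take $D=I$ [9, Proposition 4.5]. We ask whether $D$ can be restricted to reasonably conditioned matrices in general, how large the neighborhoods in the openness result are, and whether the classes have a simple description that avoids $D$. Put $\operatorname{cond}(D)=\lambda_{\max}(D)/\lambda_{\min}(D)$ and
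$$\kappa(L)=\inf\{\operatorname{cond}(D):L\in\mathbf G(D)\},\qquad 
\operatorname{rad}(L)=\sup_{D\in S^n_{++}}\ \inf_{L'\notin\mathbf R(D)}\|L'-L\|.$$
We prove that, among regular transformations with integer coefficients bounded by a suitable polynomial in $n$, the worst values of $\kappa(L)$ and $1/\operatorname{rad}(L)$ are both
$$2^{2^{\Theta(n^4)}}.$$
We also prove that recognizing $\mathbf R$, $\mathbf G^\#$ or $\mathbf G$ from rational data is $\exists\forall\mathbb R$-complete. For the LCP, in contrast, a covering vector can always be chosen with polynomial bit size, and the three recognition problems are $\Sigma_2^p$-complete.

The closest earlier size bounds concern semidefinite programs. Khachiyan's example has only solutions of norm $2^{2^{\Omega(n)}}$; see [12], and [13] for upper bounds. A single existential system of bounded degree in $O(n^2)$ unknowns, with small coefficients, cannot force a norm beyond $2^{2^{O(n^2)}}$. Covering matrices exceed this limit: the top exponent is the *square* of the dimension. On the complexity side, Tseng [18] proved co-NP-completeness for $\mathbf R_0$ and several other matrix classes. The class $\mathbf G$ is co-NP-hard by [11], since its symmetric members are the symmetric copositive matrices. We know of no earlier completeness result for $\mathbf G$ or $\mathbf R$, and of no earlier lower bound for their covering matrices.

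Besides Khachiyan's repeated squaring, we borrow two ideas. The use of a universal quantifier to run one circuit on many inputs is classical [3, 16]. Our way of fitting order $n^2$ squarings into one matrix product is adapted from Strassen's degeneration of matrix multiplication [17]. The main new difficulty is that $D$ perturbs *every* equation of the problem, including those that are meant to test $D$.

Section 2 collects the tools. Section 3 introduces fixed-point equations that can carry out computations, and Section 4 converts them into linear transformations. The main theorems are stated and proved in Section 5.

## 2. PRELIMINARIES

### 2.1. Notation and facts from matrix analysis

Matrices carry the Frobenius norm, and linear maps carry the induced norm. We write $A\preceq B$ if $B-A$ is positive semidefinite. The *coefficients* of $L$ are those expressing the entries of $L(X)$ through the entries of $X$.

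Let $\Pi$ be the projection onto the positive semidefinite cone, and let $\operatorname{sat}$ be the projection onto $\{V:0\preceq V\preceq I\}$. We use both in every order, including order one. They are nonexpansive, and
$$\operatorname{sat}W=\Pi(W)-\Pi(\Pi(W)-I).$$
We shall use the following standard facts.

**Proposition 2.1.**

(a): *The conditions $X,Y\succeq0$ and $\langle X,Y\rangle=0$ hold if and only if $X=\Pi(X-Y)$. They imply $XY=0$.*

(b): *If $\begin{pmatrix}D_1&C\\C^\top&D_2\end{pmatrix}\succeq0$, then $\|C\|^2\le\operatorname{tr}D_1\operatorname{tr}D_2$.*

(c): *If $D\succeq0$ has $s$ diagonal blocks and $\mathcal PD$ is its block diagonal part, then $D\preceq s\,\mathcal PD$.*

The next lemma shows that an off-diagonal block has only a second-order effect on the diagonal blocks of the projection.

**Lemma 2.2.** *Let $W=\begin{pmatrix}W_1&C\\C^\top&W_2\end{pmatrix}$ be symmetric, with $W_1\succeq aI$ or $W_1\preceq-aI$ for some $a>0$. Then $\|\Pi(W)_{ii}-\Pi(W_i)\|\le\|C\|^2/a$ for $i=1,2$.*

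*Proof.* Since $\Pi(W)=W+\Pi(-W)$, we may assume $W_1\succeq aI$. Put $X=\Pi(W)$ and $Y=\Pi(-W)$. Comparison with $C=0$ gives $\|X_{12}\|,\|Y_{12}\|\le\|C\|$. Also $X_{11}=W_1+Y_{11}\succeq aI$. From $XY=0$ we get $X_{11}Y_{11}=-X_{12}Y_{21}$, so $\|Y_{11}\|\le\|C\|^2/a$. This is the case $i=1$.

Let $S=X_{21}X_{11}^{-1}X_{12}$. Then $X_{22}-S\succeq0$, and $XY=0$ gives $(X_{22}-S)Y_{22}=0$. Hence $Y_{22}=\Pi(S-W_2)$, and
$$\|X_{22}-\Pi(W_2)\|=\|Y_{22}-\Pi(-W_2)\|\le\|S\|\le\|C\|^2/a.\qquad\square$$

### 2.2. Quantifier elimination and complete problems

**Proposition 2.3** ([1, Theorem 14.16]). *Consider a prenex formula over $\mathbb R$ with $l\ge1$ free variables and a bounded number of quantifier blocks, the product of whose sizes is $\pi$. Suppose it involves $s$ integer polynomials of bounded degree, with coefficients of bit size at most $\tau$.*

(a): *It is equivalent to a quantifier-free formula involving $(2s)^{O(l\pi)}$ integer polynomials, of degree $2^{O(\pi)}$ and coefficient bit size $\tau2^{O(l\pi)}$.*

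(b): *If $l=1$, every nonzero boundary point $z$ of the set it defines satisfies $\big|\log_2|z|\big|\le\tau2^{O(\pi)}$.*

Part (b) follows from (a) and Cauchy's bound for roots.

The class $\exists\forall\mathbb R$ consists of the problems that reduce in polynomial time to deciding real sentences with an existential block followed by a universal block.

**Proposition 2.4.**

(a): ([14]; see also [4]) *Deciding whether $\exists\xi\in[0,1]^l\ \forall y\in[0,1]^m:F_0(\xi,y)>0$ is $\exists\forall\mathbb R$-complete, for integer polynomials $F_0$ of degree at most a suitable absolute constant.*

(b): ([16]) *Deciding whether $\exists\xi\in\{0,1\}^l\ \forall y\in\{0,1\}^m:\varphi(\xi,y)$ is $\Sigma_2^p$-complete, for formulas $\varphi$ in disjunctive normal form with three literals per term.*

## 3. NETWORKS

### 3.1. Acceptance and rejection

An *input* is a pair $x=(R,\gamma)\in S^k_+\times\mathbb R_+$ with $\operatorname{tr}R+\gamma=1$. We put
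$$x_*=R_{11}+\gamma\in[0,1].$$
A *network* is a linear map $\Phi:S^q\times S^k\times\mathbb R\to S^q$. Constant terms are allowed in describing a network, since on inputs they are multiples of $\operatorname{tr}R+\gamma$. We study the equation $W=\Phi(\operatorname{sat}W,x)$ and regard $(\operatorname{sat}W)_{11}$ as its answer.

**Definition 3.1.** *The network $\Phi$*

(a): accepts *$x$ if every solution of $W=\Phi(\operatorname{sat}W,x)$ satisfies $(\operatorname{sat}W)_{11}>1/2$;*

(b): $\delta$-rejects *$x$ if there is a bounded continuous map $\Theta:S^q\to S^q$ such that $\|W-\Theta(W)\|\le\delta$ implies*
$$\Theta(W)=\Phi(\operatorname{sat}W,x)\quad\text{and}\quad(\operatorname{sat}W)_{11}\le\tfrac12-\delta.$$

The map $\Theta$ will let us use Brouwer's theorem to select a solution that survives errors of size $\delta$.

### 3.2. Gates

Our networks take block diagonal values. Their blocks are called *gates*. Gate $b$ is *$\delta$-accurate* at $V=\operatorname{sat}W$ if
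$$\|V_b-\operatorname{sat}\Phi_b(V,x)\|\le\delta.$$
If $\Theta(W)$ is block diagonal and $\|W-\Theta(W)\|\le\delta$, then $\|V_b-\operatorname{sat}\Theta_b(W)\|\le\delta$ for every $b$. In particular, every gate on which $\Theta$ agrees with $\Phi$ is $\delta$-accurate.

A *scalar gate* has order one and computes $\operatorname{sat}$ of an affine form in $(V,x)$. The first gate is always scalar and holds the answer.

A *choice gate* is a scalar gate with $\Phi_b=3V_b-1$. When it is $0$-accurate, $V_b\in\{0,\frac12,1\}$. We *pin* it to $1$ by taking $\Theta_b=\max\{\Phi_b,\frac32\}$, and to $0$ by taking $\Theta_b=\min\{\Phi_b,-\frac12\}$. If $\|W-\Theta(W)\|\le\delta\le1/6$, then $V_b$ is within $\delta$ of the pinned value, and therefore $\Theta_b=\Phi_b$.

A *Gram gate* has as its argument a rectangular matrix $Z$ that depends affinely on $(V,x)$. It is given by
$$\Phi_b=V_b-\begin{pmatrix}I&Z\\Z^\top&H\end{pmatrix},\qquad H=8(V_b)_{22}-I,$$
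where $(V_b)_{22}$ is the lower right block of $V_b$. Its *output* $H$ always satisfies $-I\preceq H\preceq7I$.

**Lemma 3.2.** *There are absolute constants $\delta_0,c_1>0$ with the following property. If a Gram gate is $\delta$-accurate, $0\le\delta\le\delta_0$ and $\|Z\|\le1$, then $\|H-Z^\top Z\|\le c_1\delta$.*

*Proof.* Freeze $Z$ at its current value, and put
$$\Psi(U)=\begin{pmatrix}I&Z\\Z^\top&8U_{22}-I\end{pmatrix},\qquad V'=\operatorname{sat}\Phi_b.$$
Then $V'=\operatorname{sat}(V'-\Psi(V')-e)$ for some $e$ with $\|e\|\le9\delta$. So $V'$ minimizes, over $0\preceq U\preceq I$, the convex quadratic function with gradient $\Psi(U)+e$. This function is a linear function plus $4\|U_{22}\|^2$, so all minimizers have the same block $U_{22}$.

Define
$$N=(I+e_{11})^{-1}(Z+e_{12}),\qquad 8S=I-e_{22}+(Z+e_{12})^\top N,\qquad U=\binom{-N}{I}S\binom{-N}{I}^{\!\top}.$$
For small $\delta$ we have $0\preceq U\preceq(\frac12+O(\delta))I\preceq I$. The matrix $\Psi(U)+e$ has a positive definite first block and zero Schur complement, and it annihilates $U$. Thus $U$ is a minimizer. Hence $8V'_{22}-I=8S-I=Z^\top Z+O(\delta)$, and $\|V_b-V'\|\le\delta$ finishes the proof. $\square$

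After scaling, one Gram gate computes a product of bounded matrices, because $Z_1^\top Z_2$ is a block of the Gram matrix of $(Z_1\ Z_2)$. Feeding the output back into the argument gives much more.

**Lemma 3.3.** *Let $r\ge2$, $m=r(r-1)/2$ and $\eta=1/(10r)$. Let $s$ be half the value of a scalar gate, so that $0\le s\le1/2$. There are a Gram gate of order $3r$ and a linear form $\zeta$ in its output such that:*

(a): *if the gate is $\delta$-accurate with $\delta\le\delta_0$, then $\zeta\le s^{2^m}+4c_1\delta$;*

(b): *if the gate is $0$-accurate, then $\zeta\ge(\eta s/2)^{2^m}$.*

*Proof.* List the pairs $1\le i<j\le r$ as $(i_e,j_e)$, $e=1,\dots,m$, in nondecreasing order of their width $j-i$. Set
$$z_1=s,\qquad z_{e+1}=\eta H_{i_ej_e}\quad(1\le e\le m),\qquad\zeta=z_{m+1}.$$
For $e\le m$, let $Z\in\mathbb R^{2r\times r}$ contain $z_e$ in row $i_e+j_e$, in columns $i_e$ and $j_e$. These positions are all distinct, and the other entries are zero. We always have $|z_e|\le1/2$ and $\|Z\|^2\le\frac12+98m\eta^2\le1$, so Lemma 3.2 applies.

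Put $\mu_e=\max\{|z_e|,\dots,|z_{m+1}|\}$, and consider $(Z^\top Z)_{ij}$ for $(i,j)=(i_e,j_e)$. Row $i+j$ contributes $z_e^2$. A nonzero contribution from row $i+j+d$, with $d\ne0$, is the product of the variables attached to $\{i,j+d\}$ and $\{i+d,j\}$. One of these pairs is wider than $\{i,j\}$, so the product has modulus at most $\mu_{e+1}/2$. There are at most $r$ such rows. Therefore
$$|z_{e+1}-\eta z_e^2|\le\mu_{e+1}/20+c_1\delta. \tag{3.1}$$

(a): Maximizing over the indices from $e$ onward in (3.1) gives $\mu_{e+1}\le\mu_e^2/2+2c_1\delta$. In particular, $\mu_1=\max\{s,\mu_2\}\le s+4c_1\delta$. The function $\mu^2/2$ is $\frac12$-Lipschitz on $[0,\frac12]$, so induction gives $\mu_{e+1}\le s^{2^e}+4c_1\delta$.

(b): With $\delta=0$, (3.1) gives $\eta z_e^2\le2\mu_{e+1}$, and hence $\mu_{e+1}\ge\eta\mu_e^2/2$. Thus $|\zeta|\ge(\eta s/2)^{2^m}$. No pair is wider than the last one, so $\zeta=\eta z_m^2\ge0$. $\square$

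## 4. THE LINEAR TRANSFORMATION OF A NETWORK

Fix a network $\Phi$ and a large integer $K$. Put $n=k+2q+5$ and $\omega=K^{-2}$. Partition $X\in S^n$ so that its diagonal blocks are
$$P\in S^k,\qquad g,h,p,t,u\in\mathbb R,\qquad A,B\in S^q.$$
The corresponding blocks of another matrix $Y$ are denoted by $Y_P,Y_g,\dots,Y_B$, and $\mathcal PY$ is its block diagonal part. We call $P,g$ the *input blocks* and the other six the *auxiliary blocks*. Let $\nu(Y)$ be the sum of the traces of the auxiliary blocks of $Y$.

Introduce the linear expressions
$$R=tI-P,\qquad\gamma=p-(g+t-h),\qquad\rho=\operatorname{tr}R+\gamma,\qquad V=A-B.$$
Let $L(X)$ have the same off-diagonal blocks as $X$, and the following diagonal blocks:
$$
\begin{aligned}
L_P&=-R, & L_u&=u+2\rho-\omega t,\\
L_g&=g+t-h, & L_t&=L_u+u-2\omega p+V_{11}-\rho/2,\\
L_p&=\gamma, & L_A&=A-\Phi(V,R,\gamma)-pI,\\
L_B&=B-A+\rho I,\qquad & L_h&=\frac{g-u-R_{11}}K-(L_p+L_u+L_t+\operatorname{tr}L_A+\operatorname{tr}L_B).
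\end{aligned}\tag{4.1}
$$
The formula for $L_h$ says that $Y=L(X)+Q$ satisfies
$$g=u+R_{11}+K\big(\nu(Y)-\nu(Q)\big). \tag{4.2}$$

The input blocks of a candidate covering matrix $D$ supply the input of the network. The auxiliary blocks of $D$ act as errors. If these errors are large compared with $x_*/K$, they create a nonzero solution by themselves. Otherwise the network runs accurately, and it creates a nonzero solution whenever it rejects.

**Theorem 4.1.** *There is an absolute constant $c_0$ such that the following holds whenever $0<\varepsilon\le1$ and $K\ge(n+\|\Phi\|)^{c_0}/\varepsilon$.*

(a): *If $\Phi$ accepts an input $(\bar R,0)$ with $\bar R\in S^k_{++}$, then $L\in\mathbf R$.*

(b): *Let $D\in S^n_{++}$ be scaled so that $x=(D_P,D_g)$ is an input. If $\Phi$ $(\varepsilon x_*)$-rejects $x$, then $\mathcal S(L,D)$ contains a matrix $X$ with $\operatorname{tr}X\ge\operatorname{tr}D$.*

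*Proof.* (a): If $Q$ is block diagonal and $X$ is a solution, then $X-Y$ is block diagonal, and hence so is $X=\Pi(X-Y)$. For a set $J$ of blocks, the *$J$-problem* is obtained by setting the other blocks of $X$ to zero and imposing the conditions of (SDLCP) only on the blocks in $J$.

We first record a perturbation principle. Let $J=J_1\sqcup J_2$, and let $D^i$ be block diagonal, positive definite on $J_i$ and zero elsewhere. Suppose that the $J$-problem has only the zero solution for $Q=0$ and for $Q=D^1$, and that the $J_2$-problem has only the zero solution for $Q=D^2$. Then the $J$-problem has only the zero solution for $Q=D^1+\alpha D^2$ when $\alpha>0$ is small.

Indeed, its solutions stay bounded as $\alpha\to0$, since otherwise normalization would give a nonzero solution for $Q=0$. They therefore tend to zero. Thus $Y$ is eventually positive definite on $J_1$. Then $X$ vanishes there, and $X/\alpha$ solves the $J_2$-problem for $D^2$.

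We shall show that each of the following problems has only the zero solution, for $\theta\in\{0,1\}$:

1. the full problem, with $Q_P=\theta\bar R$ and all other blocks of $Q$ zero;
2. the problem without the block $P$, with $Q=\theta I$ on $h,t,u,A$ and $Q=0$ on $g,p,B$;
3. the $\{g,p,B\}$-problem, with $Q=I$.

Two applications of the principle then give a covering matrix, and problem 1 with $\theta=0$ gives $L\in\mathbf R_0$.

In problem 3 we have $L_g=g$, $L_p=p-g$ and $L_B=B+(p-g)I$. Hence $g$, $p$ and $B$ vanish in turn.

Consider a solution of problem 1 or 2. In problem 1, $P=\Pi(tI-\theta\bar R)$, so $R$ has the eigenvalues $\min\{t,\theta\lambda_i(\bar R)\}$. In problem 2, $R=tI$. In both, $L_g\ge0$ and $p=\Pi(L_g)=L_g$. It follows that
$$\gamma=0,\qquad\rho\ge0,\qquad0\le p\le t,\qquad\text{and}\quad p=0\ \text{ if }g>0.$$
Moreover, $B=\Pi(A-\rho I)$, so $0\preceq V\preceq\rho I$.

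Suppose that $t>0$. Then $0=Y_t\ge\frac32\rho-3\omega t$, so $\rho<t$. This is impossible in problem 2. In problem 1 it gives $R=\theta\bar R$ and $\rho=\theta$. Since $u=\Pi(\omega t-2\theta)$, (4.2) yields $g\ge u+R_{11}>0$. Hence $p=0$ and
$$0=Y_t=|\omega t-2\theta|+V_{11}-\theta/2.$$
For $\theta=0$ this is false. For $\theta=1$, put $W=\Phi(V,\bar R,0)$. Then $A=\Pi(W)$ and $V=\operatorname{sat}W$. Acceptance gives $V_{11}>1/2$, again a contradiction.

Thus $t=0$. It follows successively that $P$, $p$, $\rho$, $V$, $u$, $A$ and $B$ vanish. Now $h=g$ and $L_h=g/K$, so complementarity in the block $h$ gives $g=h=0$.

(b): Write $\nu=\nu(D)$ and $D^\circ=D-\mathcal PD$. In this proof, the constants in $O(\cdot)$ are bounded by a fixed power of $n+\|\Phi\|$. They do not depend on $K$ or $D$. We take $c_0$ large enough for $K$ to dominate them.

For a block diagonal matrix $\hat X$, put
$$\hat Y=L(\hat X)+\mathcal PD,\qquad T=\hat X-\hat Y,\qquad\mathcal E(\hat X)=\mathcal P\,\Pi(T-D^\circ)-\Pi(T).$$
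It suffices to find block diagonal matrices $\hat X$ and $E$ such that
$$\hat X=\Pi(T)+E, \tag{4.3}$$
$$E=\mathcal E(\hat X), \tag{4.4}$$
and $t\ge\operatorname{tr}D$. Indeed, $X=\Pi(T-D^\circ)$ then satisfies $\mathcal PX=\hat X$ and $X-(L(X)+D)=T-D^\circ$. By Proposition 2.1(a), it is the required solution. Note that if $\hat Y_b=E_b$, then (4.3) holds in block $b$ exactly when $T_b\succeq0$.

*Case I: $K\nu\ge2x_*$.* Put $s=\operatorname{tr}D_P$ and $\sigma=K\nu+s$. Since $D_g\le K\nu/2$, we have $\operatorname{tr}D\le\sigma$. For block diagonal $E$ with $\|E\|\le\nu/(4n)$, define $\hat X(E)$ by
$$g=E_g,\qquad\hat Y_b=E_b\quad(b\ne g).$$
These linear equations can be solved successively. The blocks $P,p,B$ give
$$R=D_P-E_P,\qquad\gamma=O(\nu),\qquad\rho=s+O(\nu),\qquad V=sI+O(\nu).$$
Identity (4.2), which replaces the equation of block $h$, gives
$$u=E_g-R_{11}+K(\nu-\nu(E))\ge K\nu/5.$$
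The blocks $u,t$ and the definition of $\gamma$ give
$$\omega t=u+2s+O(\nu),\qquad2\omega p=u+s/2+O(\nu),\qquad h=t-p+O(\nu).$$
Hence $t,p,h\ge K^2\sigma/12$. The remaining equations give $A=pI+O(\sigma)$, $B=A-V$ and $P=tI-R$. Also $\hat Y_g=p-\gamma+D_g$. With $a=K^2\sigma/20$, we obtain
$$T_g\le-a,\qquad T_u\ge7\nu,\qquad T_b\succeq aI\quad(b\ne g,u).$$
In particular, (4.3) holds and $t\ge\operatorname{tr}D$.

We have $T_b\succeq7D_b$ for each of the seven blocks $b\ne g$. By Proposition 2.1(c), the principal submatrix of $T-D^\circ$ on these blocks is positive semidefinite, so $\Pi$ leaves it unchanged. Apply Lemma 2.2 with $g$ as the first block. Together with Proposition 2.1(b), it gives
$$\|\mathcal E(\hat X(E))\|\le\frac{2D_g\operatorname{tr}D}{a}\le\frac{20\nu}K\le\frac{\nu}{4n}.$$
Brouwer's theorem now provides $E$ satisfying (4.4).

*Case II: $K\nu<2x_*$.* Put $\delta=\varepsilon x_*$, and take $\Theta$ from Definition 3.1. By the choice of $K$, each term $O(\nu)$ below has norm at most $\delta$. Given $W\in S^q$ and block diagonal $E$ with $\|E\|\le2\nu$, set
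$$R=D_P-E_P,\qquad\beta=E_g-D_g,\qquad p=\Pi(\beta-D_p)+E_p,\qquad\gamma=p-\beta,$$
$$\rho=\operatorname{tr}R+\gamma,\qquad A=\Pi(W)+E_A,\qquad B=\Pi(A-\rho I-D_B)+E_B.$$
Determine $u$ and $t$ from $\hat Y_u=E_u$ and $\hat Y_t=E_t$, and then $g$ from $\hat Y_h=E_h$. Finally, put $P=tI-R$ and $h=g+t-\beta$.

This defines a continuous map $\hat X(W,E)$, at which the expressions $R$ and $\gamma$ take the prescribed values. Equation (4.3) holds in the blocks $p,B$, and $\hat Y_b=E_b$ for $b=P,g,h,t,u$. Uniformly in $W$, we have
$$p=O(\nu),\qquad(R,\gamma)=x+O(\nu),\qquad V=\operatorname{sat}W+O(\nu),$$
$$u=\tfrac12-(\operatorname{sat}W)_{11}+O(\nu),\qquad\omega t=u+2+O(\nu).$$
In particular, $T_A=\Phi(\operatorname{sat}W,x)+e(W,E)$, where $e$ is continuous and $\|e\|\le\delta$.

Let $\operatorname{pr}$ be the projection onto the ball $\|E\|\le2\nu$. The map
$$(W,E)\mapsto\big(\Theta(W)+e(W,E),\ \operatorname{pr}\mathcal E(\hat X(W,E))\big)$$
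is continuous and bounded, so it has a fixed point. There $\|W-\Theta(W)\|\le\delta$. Rejection gives $T_A=W$, which is (4.3) in block $A$. It also gives $(\operatorname{sat}W)_{11}\le\frac12-\delta$, so $T_u\ge0$ and $t\ge K^2\ge\operatorname{tr}D$.

Now $\hat Y_b\succeq E_b$ in every auxiliary block, and $(\hat Y_B)_{11}\ge\frac12-O(\nu)$. Hence $\nu(\hat Y)\ge\frac12-O(\nu)$, and (4.2) gives $g\ge K/4$. Consequently $h\ge K/4$ as well. Thus (4.3) holds in all blocks.

The principal submatrix of $T-D^\circ$ on the input blocks is at least $2I$. Its coupling to the auxiliary blocks has squared norm at most $\nu$, by Proposition 2.1(b). The auxiliary principal submatrix of $D^\circ$ has norm at most $\nu$. Lemma 2.2 and the nonexpansiveness of $\Pi$ therefore give $\|\mathcal E(\hat X)\|\le2\nu$. So $\operatorname{pr}$ leaves $\mathcal E(\hat X)$ unchanged, and (4.4) holds. $\square$

**Remark 4.2.** The construction and its proof remain valid when every matrix space is replaced by its subspace of diagonal matrices; then $D^\circ=0$. Thus Theorem 4.1 also holds for the LCP, for networks made of scalar gates.

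## 5. MAIN RESULTS

### 5.1. Conditioning and stability

**Theorem 5.1.** *There are constants $c,C>0$ such that, for every sufficiently large $n$, some $L\in\mathbf R$ on $S^n$ has integer coefficients of modulus at most $n^C$ and the following properties:*

(a): *every covering matrix $D$ of $L$ satisfies $\operatorname{cond}(D)\ge2^{2^{cn^4}}$;*

(b): *for every $D\in S^n_{++}$ there is $L'\notin\mathbf G(D)$ with $\|L'-L\|\le2^{-2^{cn^4}}$.*

*Proof.* Let $r\ge2$, $N=r^2$ and $k\ge2r+1$, and take $m,\eta$ from Lemma 3.3. For an input $x=(R,\gamma)$, let $\Xi$ be the submatrix of $R$ with rows $2,\dots,r+1$ and columns $r+2,\dots,2r+1$. List its entries as $x_1,\dots,x_N$, and put $x_{N+1}=x_*$. Let $\Xi^+$ be obtained from $\Xi$ by replacing each $x_i$ with $x_{i+1}$.

*The network.* Take two vectors $y,y'$, each consisting of $r$ choice gates. Two Gram gates of order $O(r)$, with arguments divided by suitable integers of size $r^{O(1)}$, compute first $\Xi y'$ and $\Xi^+y'$, and then
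$$a=y^\top\Xi y',\qquad a^+=y^\top\Xi^+y'.$$
Apply Lemma 3.3 with $s=\frac12\operatorname{sat}a$ to obtain $\zeta$. Scalar gates then compute the answer
$$\operatorname{sat}\Big(\tfrac12+\zeta-a^++\operatorname{sat}\big(1-2\textstyle\sum_jy_j\big)+\operatorname{sat}\big(1-2\sum_jy'_j\big)\Big). \tag{5.1}$$
This network has order $q=O(r)$. Its coefficients and their common denominator are bounded by a polynomial in $r$.

*An accepted input.* Choose positive numbers $x_1\ge\dots\ge x_{N+1}$ such that
$$Nx_{i+1}<(\eta x_i/16)^{2^m}\qquad(1\le i\le N).$$
Let $\bar R$ be symmetric, with these entries in $\Xi$ and with $\bar R_{11}=x_{N+1}$. Let its other off-diagonal entries be zero, and let its other diagonal entries be equal, with total trace one. If $x_1$ is small, then $\bar R$ is positive definite.

At an exact solution for the input $(\bar R,0)$, the entries of $y,y'$ lie in $\{0,\frac12,1\}$. If $y=0$ or $y'=0$, then (5.1) equals $1$. Otherwise, let $i$ be the first index that has a nonzero weight in $a$. Then $s\ge x_i/8$ and $a^+\le Nx_{i+1}$. Lemma 3.3(b) gives $\zeta>a^+$, so the answer exceeds $1/2$. Hence $(\bar R,0)$ is accepted.

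*Inputs that are not rejected.* The function $f(z)=(\frac12\operatorname{sat}z)^{2^m}$ is nondecreasing and $\frac12$-Lipschitz. Fix an input $x$ and an index $i\le N$. Define $\Theta$ by pinning $y,y'$ to the unit vectors that select $x_i$, leaving the other gates unchanged. The computation has a bounded number of stages. By Lemmas 3.2 and 3.3(a), there is therefore $\Lambda=r^{O(1)}$ such that $\|W-\Theta(W)\|\le\delta\le1/(4\Lambda)$ implies $\Theta(W)=\Phi(\operatorname{sat}W,x)$ and
$$(\operatorname{sat}W)_{11}\le\operatorname{sat}\big(\tfrac12+f(x_i)-x_{i+1}\big)+(\Lambda-1)\delta.$$
Set $\varepsilon=1/(4\Lambda)$ and $\delta=\varepsilon x_*$. If $x$ is not $\delta$-rejected, it follows that
$$x_{i+1}\le f(x_i)+\Lambda\delta\qquad(1\le i\le N).$$
Starting from $x_1\le1/2$, induction gives $x_{i+1}\le2^{-2^{mi}}+2\Lambda\delta$. Since $x_{N+1}=x_*$ and $2\Lambda\delta=x_*/2$, we conclude that
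$$x_*\le2/\Delta,\qquad\text{where }\Delta=2^{2^{mN}}. \tag{5.2}$$

*The transformation.* Given a large $n$, take $r$ proportional to $n$ and small enough that $k=n-2q-5\ge2r+1$. Then $mN=r^3(r-1)/2=\Omega(n^4)$. Theorem 4.1(a), with $K=n^{O(1)}$, gives $L\in\mathbf R$.

If $D$ is scaled as in Theorem 4.1(b), then $\lambda_{\max}(D)\ge1/n$ and $\lambda_{\min}(D)\le x_*$. That theorem and (5.2) now show that
$$\operatorname{cond}(D)<\frac{\Delta}{2n}\quad\Longrightarrow\quad\text{some }X\in\mathcal S(L,D)\text{ has }\operatorname{tr}X\ge\operatorname{tr}D. \tag{5.3}$$
This implication is invariant under scaling $D$, and it gives (a).

For (b), assume $\operatorname{tr}D=1$ and put $\alpha=5n/\Delta\le1$. Then $\operatorname{cond}(D+\alpha I)\le2/\alpha<\Delta/(2n)$. By (5.3), there is $\bar X\in\mathcal S(L,D+\alpha I)$ with $\operatorname{tr}\bar X\ge1$. Define
$$L'(X)=L(X)+\alpha\,\frac{\operatorname{tr}X}{\operatorname{tr}\bar X}\,I.$$
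Then $\bar X\in\mathcal S(L',D)$ and $\|L'-L\|\le5n^2/\Delta$.

Finally, multiply $L$ by the common denominator of its coefficients, which is $n^{O(1)}$. This preserves the covering matrices. All polynomial factors are absorbed by decreasing $c$. $\square$

The order $n^4$ cannot be increased.

**Theorem 5.2.** *There is a constant $C'$ such that, if $L:S^n\to S^n$ has integer coefficients of bit size at most $\tau$, then:*

(a): *$L\in\mathbf G$ implies $\log_2\kappa(L)\le\tau2^{C'n^4}$;*

(b): *$L\in\mathbf R$ implies $\log_2(1/\operatorname{rad}(L))\le\tau2^{C'n^4}$.*

*Proof.* Complementary pairs are exactly the pairs $X=U_1U_1^\top$, $Y=U_2U_2^\top$ with $U_1,U_2\in\mathbb R^{n\times n}$ and $U_1^\top U_2=0$. Semidefinite constraints on $D$ can likewise be written with existentially quantified factors.

(a): Consider the numbers $z$ for which there exists $D$ with $I\preceq D\preceq zI$ such that every complementary pair with $Y=L(X)+D$ has $X=0$. They form a half-line with endpoint $\kappa(L)\ge1$. The defining formula has bounded degree and two quantifier blocks of size $O(n^2)$. Apply Proposition 2.3(b).

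(b): The distance from $L$ to the complement of $\mathbf R(D)$ is the infimum of $\|L(X)+\theta D-Y\|$ over $\theta\ge0$ and complementary pairs with $\|X\|=1$. Indeed, a perturbation that removes this residual has at least that norm, and a rank-one perturbation attains it. Hence $\operatorname{rad}(L)$ is again a boundary point of a set defined with two blocks of size $O(n^2)$. It is positive because each $\mathbf R(D)$ is open [9, Corollary 5.13(b)]. Apply Proposition 2.3(b). $\square$

**Remark 5.3.** Every rational covering matrix in Theorem 5.1 needs $2^{\Omega(n^4)}$ bits. Also, the distance of that transformation to the complement of $\mathbf R_0$ is at least $2^{-2^{O(n^2)}}$, by Proposition 2.3(b) with one block. So the instability in Theorem 5.1(b) is not explained by closeness to the boundary of $\mathbf R_0$.

Over the orthant, covering vectors are much better behaved.

**Proposition 5.4.** *If a rational matrix $M$ has a covering vector for the LCP, it has one whose bit size is polynomial in that of $M$.*

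*Proof.* For $J\subseteq\{1,\dots,n\}$, let
$$C_J=\Big\{\big(y-Mx,\ \textstyle\sum_ix_i\big):x,y\ge0,\ x_i=0\ (i\notin J),\ y_i=0\ (i\in J)\Big\}.$$
This cone has $n$ rational generators, so it is described by linear inequalities of polynomial bit size [15, Chapter 10]. A vector $d>0$ fails to be a covering vector exactly when $(d,s)\in C_J$ for some $J$ and some $s>0$.

Eliminating the single variable $s$ shows that the covering vectors form a Boolean combination of homogeneous half-spaces, each of polynomial bit size. If this set is nonempty, it contains the solution set of a feasible system of such weak and strict inequalities. Replace each condition "$>0$" by "$\ge1$". The resulting nonempty polyhedron has a point of polynomial bit size, whatever the number of inequalities [15, Chapter 10]. $\square$

### 5.2. Recognition

In both reductions below, the existential variables are read from the input by scalar gates:
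$$\xi_i=\operatorname{sat}(4kR_{i+1,i+1}-1),\qquad1\le i\le k-2.$$
Every $\xi\in[0,1]^{k-2}$ arises from an input $(\bar R,0)$ with $\bar R$ diagonal and positive definite, and with any prescribed $\bar R_{11}\in(0,\frac14]$. The last diagonal entry absorbs the remaining trace.

**Theorem 5.5.** *For the LCP with rational data, recognizing each of $\mathbf R$, $\mathbf G^\#$ and $\mathbf G$ is $\Sigma_2^p$-complete.*

*Proof.* Guess a covering vector as in Proposition 5.4. The remaining conditions are in co-NP, since a violation is certified by a complementary index set and a solution of a system of linear inequalities. This proves membership.

For hardness, take $\varphi$ as in Proposition 2.4(b). Use choice gates for $y$, and interpret a negated variable $z$ as $1-z$. Let the answer be
$$\operatorname{sat}\Big(\sum_{l_1\wedge l_2\wedge l_3}\operatorname{sat}\big(2(l_1+l_2+l_3)-5\big)+2\sum_j\big(\operatorname{sat}(2y_j)-y_j\big)\Big),$$
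where the first sum runs over the terms of $\varphi$.

Suppose that the sentence is true, and encode a Boolean witness $\xi$. At an exact solution, either $y$ is Boolean and satisfies a term, or some $y_j$ equals $1/2$. In both cases the answer is $1$. So the input is accepted.

Suppose that the sentence is false, and take any input. Round $\xi$ to a nearest Boolean vector, and pin $y$ to an assignment that falsifies $\varphi$ there. Every term then has a literal of value at most $1/2$, so the exact answer is $0$. The errors are at most a polynomial multiple of $\delta$. Hence every input is $(\varepsilon x_*)$-rejected for an inverse polynomial $\varepsilon$.

Theorem 4.1 and Remark 4.2 give, in polynomial time, a matrix that belongs to $\mathbf R$ in the first case and lies outside $\mathbf G$ in the second. $\square$

**Theorem 5.6.** *For the SDLCP with rational data, recognizing each of $\mathbf R$, $\mathbf G^\#$ and $\mathbf G$ is $\exists\forall\mathbb R$-complete. Every class between $\mathbf R$ and $\mathbf G$ is $\exists\forall\mathbb R$-hard to recognize.*

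*Proof.* Membership follows from the factorizations used in Theorem 5.2, since the extra conditions defining $\mathbf R$ and $\mathbf G^\#$ are universal.

For hardness, take $F_0$ as in Proposition 2.4(a). Below, "poly" means a fixed polynomial in the size of this instance. The network will search for a violating $y$ by a gradient step. We first arrange for this step to have a fixed point that survives errors.

*Step 1: normalization.* Let $b$ be an integer of polynomial bit size that bounds $|F_0|$ on its domain. Consider
$$\big(F_0(\xi,v_1^2,\dots,v_m^2)+bv_0^2\big)^2+\sum_{i=0}^m(v_i^2+w_i^2-1)^2,\qquad v_i,w_i\in[-2,2].$$
Rescale these variables to $[0,1]$, call them $y$, and denote their number again by $m$. We obtain an integer polynomial $F(\xi,y)\ge0$ of bounded degree, with $F\ge9$ on the boundary of the $y$-cube. The sentence is true exactly when $\max_\xi\min_yF>0$.

By Proposition 2.3(b), this value is either zero or at least
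$$\mu=2^{-2^\ell},$$
for a suitable $\ell=\mathrm{poly}$. We may assume $4m\mu<1$.

*Step 2: nondegenerate minimizers.* For fixed $\xi$, Sard's theorem shows that the vectors $a$ for which $F(\xi,y)+a^\top y$ has a degenerate critical point form a null set. Eliminate $y$ from the description of this set by Proposition 2.3(a), and multiply those resulting polynomials that do not vanish identically in $a$ at this $\xi$. The product is nonzero and has degree at most $2^{\mathrm{poly}}$. It vanishes on the null set, which would otherwise have an interior point.

Enlarging $\ell$, we may assume that this degree is less than $2^\ell$. Then the null set does not contain the grid
$$\mathcal A=\Big\{a:\ a_i=\mu^2\sum_{j=1}^\ell2^{-j}b_{ij},\ b_{ij}\in\{0,1\}\Big\}.$$

Suppose that the sentence is false. For $a\in\mathcal A$, a minimizer of $F+a^\top y$ on the cube has $F\le m\mu^2<\mu/4$, so it is interior. For some $a\in\mathcal A$ its Hessian is positive definite. The implicit function theorem and compactness of the $\xi$-cube give $\sigma>0$ such that
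$$
\begin{gathered}
\text{for every }\xi\text{ there are }a\in\mathcal A\text{ and }\bar y\in(0,1)^m\text{ with}\\
F(\xi,\bar y)<\mu/4,\qquad\nabla_yF(\xi,\bar y)+a=0,\qquad\nabla_y^2F(\xi,\bar y)\succeq\sigma I.
\end{gathered}\tag{5.4}
$$
When $\mu$ is defined by repeated squaring, (5.4) is a formula of polynomial size, with bounded degree and a bounded number of quantifier blocks. By Proposition 2.3(b), we may take $\sigma=2^{-2^{\ell'}}\le\mu/4$, where $\ell'=\mathrm{poly}$ depends only on the size of the instance.

Let the positive integer $\Gamma\le2^{\mathrm{poly}}$ bound the norms of the first three derivatives of $F$ on its domain. Put
$$r=\frac{\sigma}{2\Gamma},\qquad G(y)=y-\frac{\nabla_yF(\xi,y)+a}{\Gamma}.$$
For $a,\bar y$ as in (5.4), the closed ball $\mathcal B$ of radius $r$ about $\bar y$ lies in the cube, since $F\ge9$ on its boundary. On $\mathcal B$ we have $F\le3\mu/8$ and $\frac\sigma2I\preceq\nabla_y^2F\preceq\Gamma I$. Hence
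$$\|G(y)-\bar y\|\le(1-r)r\qquad(y\in\mathcal B). \tag{5.5}$$

*Step 3: the network.* Choose $\theta=2^{-2^{\ell''}}\le r^2$ with $\ell''=\mathrm{poly}$. Use choice gates for the $b_{ij}$ and scalar gates for $y$. From these and the input, an acyclic circuit of polynomial size computes $\xi,\mu,\theta,a,G(y)$ and the answer
$$\operatorname{sat}\big(\tfrac12+\min\{F(\xi,y)-\mu/2,\ \theta-x_*\}\big). \tag{5.6}$$
Products use Gram gates. The minimum uses a scalar gate, through the identity $\min\{\alpha,\beta\}=\alpha-C\operatorname{sat}((\alpha-\beta)/C)$ for large $C$. We close the loop by letting $\Phi_y$ be the computed value $\hat G$ of $G(y)$.

All exact intermediate values and scaling factors are at most $2^{\mathrm{poly}}$. Induction along the circuit, using Lemma 3.2, gives $1\le\Lambda\le2^{\mathrm{poly}}$ with the following property. Suppose that $\delta\le1/\Lambda$, that the gates of the circuit are $\delta$-accurate, and that the gates for $y$ and $b_{ij}$ are within $\delta$ of given values in $[0,1]$. Then $\hat G$ and the answer are within $\Lambda\delta$ of their exact values. Set $\varepsilon=1/(32\Lambda)$.

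*Step 4: correctness.* If the sentence is true, choose $\xi$ with $\min_yF\ge\mu$, and encode it with $x_*=\theta/2$. Then (5.6) exceeds $1/2$ for every $y$. The input is accepted.

Suppose that the sentence is false. Take any input, and put $\delta=\varepsilon x_*$. If $x_*\ge2\theta$, let $\Theta(W)=\Phi(\operatorname{sat}W,x)$. Whenever $\|W-\Theta(W)\|\le\delta$, the answer is at most
$$\tfrac12-x_*/2+\Lambda\delta\le\tfrac12-\delta.$$

If $x_*<2\theta$, then $\Lambda\delta\le r^2/16\le\mu/16$. Pin the $b_{ij}$ to the vector $a$ of (5.4), let $\Theta_y$ be the projection of $\hat G$ onto $\mathcal B$, and leave the other gates unchanged. Suppose that $\|W-\Theta(W)\|\le\delta$. The gates for $y$ are then within $\delta$ of the point $\Theta_y\in\mathcal B$. By (5.5),
$$\|\hat G-\bar y\|\le(1-r)r+\Lambda\delta\le r.$$
Thus $\hat G\in\mathcal B$ and $\Theta(W)=\Phi(\operatorname{sat}W,x)$. The answer is at most
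$$\tfrac12-\mu/8+\Lambda\delta\le\tfrac12-\delta.$$

So every input is $(\varepsilon x_*)$-rejected. In Theorem 4.1 we may take $K$ of polynomial bit size. The resulting transformation is computable in polynomial time. It belongs to $\mathbf R$ if the sentence is true, and lies outside $\mathbf G$ otherwise. $\square$

**Remark 5.7.** For fixed $D$, [9, Proposition 4.6] characterizes $\mathbf G(D)$ by a universally quantified condition. By Theorem 5.6, no class between $\mathbf R$ and $\mathbf G$ is described by universal real formulas that can be constructed in polynomial time, unless every problem in $\exists\forall\mathbb R$ reduces to the universal theory of the reals.
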